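# Substitution estimators: generic consistency from an arbitrarily slow pilot rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\tau_N(P)$ be a functional of the distribution $P$ of $N$ i.i.d. observations. Putter and van Zwet (1996) proved that if the $\tau_N$ are Hellinger continuous and can be estimated consistently by some method, then substituting a $\sqrt N$-Hellinger-consistent estimator of $P$ is consistent outside a set of the first category. The rate essentially confines this result to finite dimensional models. We show that in a separable model measurability of $\tau_N$ suffices, and that a pilot estimator of $P$ with any known rate will do, however slow. The pilot has to be followed by a correction, which at sample size $N$ uses only the single map $\tau_N$. For truncated distance loss, and on any scale not below $e^{-\sqrt N}$, the resulting estimator has at most twice the asymptotic risk of any competitor, outside a set of the first category that depends on the competitor and the scale.

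The results apply to the bootstrap in every model on a separable metric space with the weak topology, and in every Hellinger $\sigma$-compact model. For a consistent pilot without a rate, the consistency statement holds up to an arbitrarily small prescribed error probability. Examples show that in general one cannot omit the correction, the exceptional set or the existence of some rate, nor lower the factor two.

## 1. Substitution rules

Let $\mathscr P$ be a set of probability measures on a measurable space $(\mathscr X,\mathscr A)$, and let $X_1,X_2,\dots$ be i.i.d. with unknown distribution $P\in\mathscr P$. The model carries a metric $p$. We assume throughout that $(\mathscr P,p)$ is separable and that $P\mapsto P(A)$ is a Borel function for every $A\in\mathscr A$. A subset of $\mathscr P$ is of the *first category* if it is a countable union of nowhere dense sets.

One choice of $p$ is the Hellinger metric, given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. With $\|P-Q\|=\sup_A|P(A)-Q(A)|$, it satisfies
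$$\tfrac12H^2(P,Q)\le\|P-Q\|\le H(P,Q),\qquad \|P^N-Q^N\|\le\sqrt N\,H(P,Q).\tag{1.1}$$

Let $(\mathscr R,r)$ be a metric space and put $\rho=\min(r,1)$. A *functional* is a Borel map $\tau:\mathscr P\to\mathscr R$ with separable range. An *estimator* is a measurable function of $X_1,\dots,X_N$, and estimators of $P$ take values in $\mathscr P$. The *risk* of an $\mathscr R$-valued estimator $T$ is $E_P\rho(T,\tau(P))$. By (1.1),
$$|E_P\rho(T,\tau(P))-E_Q\rho(T,\tau(Q))|\le\sqrt N\,H(P,Q)+\rho(\tau(P),\tau(Q)).\tag{1.2}$$
A sequence of functionals $\tau_N$ is *estimable* if there are estimators $T_N$ with $r(T_N,\tau_N(P))\to_P0$ for every $P$. Equivalently, the risk of $T_N$ tends to zero pointwise.

Our starting point is Theorem 1.4 of Putter and van Zwet (1996), a paper we cite as PZ. It states that if the $\tau_N$ are $H$-continuous and estimable, and $H(\hat P_N,P)=O_P(N^{-1/2})$ for every $P$, then $\tau_N(\hat P_N)$ is consistent outside a set of the first category. Its point is that $T_N$ need only exist. When $T_N$ is known, it can simply be projected on the range of $\tau_N$ (PZ, Theorem 1.3).

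PZ observe that the rate $N^{-1/2}$ is generally unavailable in infinite dimensional models, and they expect that no satisfactory construction is possible there without further assumptions on $\tau_N$. We shall give one. The following definition makes precise what it means not to use $T_N$.

**Definition.** A *substitution rule* $\Phi$ assigns to each $N$ and each functional $\tau$ an estimator $\Phi_N[\tau]$ of $P$ based on $X_1,\dots,X_N$. Given a sequence $\tau_N$, the rule estimates $\tau_N(P)$ by $\tau_N(\tilde P_N)$, where $\tilde P_N=\Phi_N[\tau_N]$.

A rule is fixed before the sequence is chosen, and it sees one term at a time. It is told neither whether the sequence is estimable, nor by which estimator, nor how fast. The estimator in the theorem of PZ is a rule that ignores $\tau$.

**Theorem 1.1.** *Suppose that the following condition holds:*

(R) *There exist estimators $\hat P_N$ and positive numbers $a_N\to0$ such that $p(\hat P_N,P)=O_P(a_N)$ for every $P\in\mathscr P$.*

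*Then one can construct from $\hat P_N$ and $a_N$ a substitution rule with the following properties, for every sequence of functionals $\tau_N$.*

(a) *$p(\tilde P_N,P)\to_P0$ for every $P\in\mathscr P$.*

(b) *If $\tau_N$ is estimable, there is a set $D$ of the first category such that*
$$r(\tau_N(\tilde P_N),\tau_N(P))\to_P0\quad\text{for every }P\in\mathscr P\setminus D.$$

(c) *For all estimators $T_N$ and numbers $\varepsilon_N\ge e^{-\sqrt N}$, there is a set $D$ of the first category such that, for every $P\in\mathscr P\setminus D$,*
$$\limsup_N\frac{E_P\rho(\tau_N(\tilde P_N),\tau_N(P))}{\varepsilon_N}\le2\limsup_N\frac{E_P\rho(T_N,\tau_N(P))}{\varepsilon_N}.\tag{1.3}$$

Part (b) is the conclusion of PZ, obtained for $\tilde P_N$ without continuity and with an arbitrary rate in a metric of our choice. Condition (R) holds automatically for the weak topology and for Hellinger $\sigma$-compact models (Example 3.1).

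Separability is our only assumption that PZ do not make. If $(\mathscr X,\mathscr A)$ is standard Borel, it follows from the existence of a consistent $\hat P_N$, because a Borel map from a standard Borel space to a metric space has separable range [Frolík (1970)]. As in PZ, the conclusion is informative when nonempty open sets are not of the first category, for instance when $\mathscr P$ is complete or locally compact.

Part (c) has no counterpart in PZ, even as an existence statement. A single substitution estimator attains the rate of each competitor outside a set of the first category. This is in the spirit of Le Cam's (1953) theorem that superefficiency in parametric models is confined to such a set.

The price is that $\tilde P_N$ depends on $\tau_N$. Example 3.2 shows that this is unavoidable in every Hellinger separable convex model of infinite dimension. One estimator can nevertheless serve countably many sequences, and we need not know which of them are estimable.

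**Theorem 1.2.** *Suppose that (R) holds. Let $\tau^{(k)}_N$ be finitely or countably many sequences of functionals, indexed by $k$, and let $\lambda_k>0$ with $\sum_k\lambda_k=1$. Then there are estimators $\tilde P_N$, depending on these sequences only through their $N$th terms, such that (a) holds and, for every $k$, (b) and (c) hold for $\tau_N^{(k)}$ with $2$ replaced by $2/\lambda_k$.*

Our last theorem needs no rate. With $p=H$ it applies to every separable model, including the model of all densities on $\mathbb R^d$.

**Theorem 1.3.** *Suppose that there are estimators $\hat P_N$ with $p(\hat P_N,P)\to_P0$ for every $P$, and let $\alpha_N\in(0,1]$ be given. Then there is a substitution rule with the following property. If a sequence of functionals $\tau_N$ has estimators $T_N$ such that*
$$P^N\big(r(T_N,\tau_N(P))>\varepsilon\big)=o(\alpha_N)\quad\text{for all }P\in\mathscr P,\ \varepsilon>0,\tag{1.4}$$
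*then there is a set $D$ of the first category such that*
$$P^N\big(r(\tau_N(\tilde P_N),\tau_N(P))>\varepsilon\big)\le\alpha_N+o(1)\quad\text{for all }P\in\mathscr P\setminus D,\ \varepsilon>0.\tag{1.5}$$

For constant $\alpha_N=\alpha$, condition (1.4) is just estimability, and the limiting error probability is at most $\alpha$. For $\alpha_N\to0$ we obtain consistency. Example 3.3 gives a complete model in which every $\alpha>0$ is attainable for all estimable sequences, but $\alpha=0$ is not. We do not know whether $\alpha=0$ is attainable in the model of all densities with $p=H$.

Let us relate this to earlier work. Putter (1994) and Beran (1997) study the exceptional set in parametric models. Bickel and Ritov (2003) show that a rate optimal nonparametric estimator can be substituted efficiently into some large classes of functionals, but not into all bounded linear ones. Correcting a pilot towards a given smooth functional is the idea of targeted maximum likelihood [van der Laan and Rubin (2006)]. We know of no earlier version of the theorem of PZ for arbitrary estimable sequences under an arbitrary rate.

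From PZ we take the minimum distance projection and the passage from pointwise to locally uniform consistency by a category argument; for the latter see also van Zwet and van Zwet (1999). Our rule uses the pilot to select a small cell of the model, and then estimates in a nearly minimax way on that cell. The difficulty is that both steps must use the same observations. We cannot split the sample, since nothing guarantees that $\tau_N$ can be estimated from fewer than $N$ observations. Nor can we sum errors over the cells, since the risks may tend to zero arbitrarily slowly. We therefore make the selected cell nearly independent of all symmetric statistics.

Section 2 treats the bootstrap and gives an explicit form of the rule. Section 3 contains the examples. The proofs are in Sections 4–6.

## 2. The bootstrap

Let $Y_N=y_N(X_1,\dots,X_N;P)$, where $y_N$ is jointly measurable with values in a separable metric space. Let $\mathscr R$ be the set of distributions on that space, with Prohorov's metric, and let $\tau_N(P)$ be the law of $Y_N$. Then $\tau_N(\tilde P_N)$ is the bootstrap estimator based on resamples of size $N$ from $\tilde P_N$.

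The space $\mathscr R$ is separable, and its topology is generated by the integrals of countably many bounded continuous functions $f$. Each map $P\mapsto E_Pf(Y_N)$ is Borel. Hence $\tau_N$ is a functional, and Theorem 1.1 yields the following.

**Corollary 2.1.** *Suppose that (R) holds. If the law of $Y_N$ can be estimated consistently by any method, then the bootstrap with resampling distribution $\Phi_N[\tau_N]$ and resample size $N$ is consistent outside a set of the first category.*

No limit law is required. This distinguishes the corollary from Theorem 1.2 of PZ and from the usual results on smaller resamples [Politis and Romano (1994), Bickel, Götze and van Zwet (1997)].

When $p=H$, the model is locally compact and $\tau=\tau_N$ is continuous, the minimax step can be replaced by a finite recursion. Suppose that the open cell $U$ selected in Section 4 has compact closure; otherwise use any fixed point of $U$. Put $\delta=e^{-N}$ and proceed as follows.

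1. Choose a finite $F\subset U$ such that each $P\in U$ has a $Q\in F$ with $\sqrt NH(P,Q)\le\delta$ and $\rho(\tau(P),\tau(Q))\le\delta$.
2. For a prior $\pi$ on $F$, let $S_\pi$ be a draw from the posterior given $X_1,\dots,X_N$, or from $\pi$ if the marginal likelihood vanishes. Put $R_\pi(Q)=E_Q\rho(\tau(S_\pi),\tau(Q))$.
3. Take an integer $n>\delta^{-2}\log|F|$ and $\eta=(8\log|F|/n)^{1/2}$. Starting from the uniform prior $\pi_1$, define $\pi_{t+1}(Q)\propto\pi_t(Q)\exp\{\eta R_{\pi_t}(Q)\}$.
4. Draw $t$ uniformly from $\{1,\dots,n\}$ and resample from $\tilde P_N=S_{\pi_t}$.

**Proposition 2.1.** *Let $p=H$, let $\mathscr P$ be locally compact and let every $\tau_N$ be continuous. Then (R) holds, and this randomized estimator has properties (a)–(c). Moreover, for every $P\in\mathscr P$ and every open $W\ni P$,*
$$E_P\rho(\tau_N(\tilde P_N),\tau_N(P))\le(2+o(1))\inf_T\sup_{Q\in W}E_Q\rho(T,\tau_N(Q))+o(e^{-\sqrt N}).\tag{2.1}$$

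Step 3 is the multiplicative weights method of Freund and Schapire (1999). Online methods have been used before to compute minimax estimators, for instance by Gupta et al. (2020). We make no claim of computational efficiency.

## 3. Examples

The first example verifies (R). The others show what cannot be improved.

**Example 3.1 (Models with a rate).** Let $\mathscr X$ be a separable metric space and $\mathscr P$ any set of Borel distributions on it. There are continuous $f_k:\mathscr X\to[0,1]$ such that
$$p(P,Q)=\sum_{k\ge1}2^{-k}\Big|\int f_k\,d(P-Q)\Big|$$
is a separable metric for weak convergence [Parthasarathy (1967), Section II.6]. The map $P\mapsto P(A)$ is semicontinuous for open $A$, hence Borel for all $A$. The empirical distribution is at expected distance at most $N^{-1/2}$ from $P$. Projecting it on a countable dense subset of $\mathscr P$, to within $1/N$, gives (R). In particular, Theorem 1.1 applies to the completely metrizable model of all distributions on a Polish space.

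Next let $(\mathscr P,H)$ be separable, with a dense sequence $Q_1,Q_2,\dots$. We use the estimator of Yatracos (1985). Choose sets $A_{ik}$ attaining $\|Q_i-Q_k\|$. Let $\Delta(Q)$ be the largest absolute difference between $Q(A_{ik})$ and the empirical frequency of $A_{ik}$, over $i,k\le N$. Let $\hat P_N$ minimize $\Delta$ over $Q_1,\dots,Q_N$. For $i\le N$ we have $\|\hat P_N-Q_i\|\le2\Delta(Q_i)$, so
$$\|\hat P_N-P\|\le3\delta_N(P)+2\Delta(P),\qquad\delta_N(P)=\min_{i\le N}\|Q_i-P\|.$$
Hoeffding's inequality gives $\Delta(P)=O_P((\log N/N)^{1/2})$. Thus a consistent pilot always exists.

If $\mathscr P$ is a union of totally bounded sets $\mathscr P_1,\mathscr P_2,\dots$, then $\sum_k2^{-k}\sup_{\mathscr P_k}\delta_N$ tends to zero and dominates each sequence $\delta_N(P)$ up to a constant. By (1.1), condition (R) holds with $p=H$. This covers all separable locally compact models, such as the densities on $[0,1]$ that obey a given modulus of continuity.

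The next two examples use a condensation argument.

**Lemma 3.1.** *Let $p=H$, let $\Phi$ be a rule and let $c>0$. Suppose that for every nonempty open $W$ and every $\eta>0$ there are arbitrarily large $N$ for which some continuous $\tau:\mathscr P\to[0,1]$ satisfies:*

(i) *some estimator of $\tau(P)$ has risk at most $\eta$ throughout $\mathscr P$;*

(ii) *the risk of $\tau(\Phi_N[\tau])$ exceeds $c$ somewhere in $W$.*

*Then there is a sequence of continuous functionals, estimable with risk tending to zero uniformly, for which the risk of the rule has upper limit at least $c$ outside a set of the first category.*

**Proof.** List a countable base of nonempty open sets as $W_1,W_2,\dots$, with each member repeated infinitely often. Apply the hypothesis to $W_k$ and $\eta=1/k$ to obtain $\tau_{N_k}$, with $N_1<N_2<\cdots$. Put $\tau_N=0$ for other $N$. By (1.2), the set $O_k$ where the risk of the rule at $N_k$ exceeds $c$ is open. It meets $W_k$, so $\bigcup_{k\ge n}O_k$ is open and dense for every $n$. $\square$

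**Example 3.2 (The correction is needed).** Let $p=H$, and let $\mathscr P$ be convex with infinite dimensional linear span. We show that Lemma 3.1 applies, with $c=1/5$, to any estimators $\hat P_N$ that do not depend on $\tau$.

Fix $W$ and $d$. By convexity, $W$ contains a simplex with $d+1$ affinely independent vertices. Let $\bar P$ be its barycenter. The vertices have bounded densities with respect to $\bar P$, and the differences of these densities from $1$ span a $d$-dimensional subspace of $L^2(\bar P)$. Fix an orthonormal basis $g=(g_1,\dots,g_d)$ of this subspace, consisting of everywhere bounded functions. Put
$$\mu(P)=\int g\,dP,\qquad\Sigma(P)=\int gg^{\mathsf T}dP,\qquad dP_\theta=(1+\theta^{\mathsf T}g)\,d\bar P.$$
Let $h=(8N)^{-1/2}$. For large $N$ and all $\theta\in\{-h,h\}^d$, we have $P_\theta\in W$, $1+\theta^{\mathsf T}g\ge1/2$, $\|\Sigma(P_\theta)\|_{\rm op}\le2$ and $\mu(P_\theta)=\theta$.

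We use Assouad's (1983) argument. Neighboring vertices of the cube satisfy $H^2(P_\theta,P_{\theta'})\le2h^2$, hence $\|P_\theta^N-P_{\theta'}^N\|\le1/2$. Averaging over the cube, we find a $\theta$ under which the expected proportion of indices $i$ with $\mu_i(\hat P_N)\theta_i\le0$ is at least $1/4$. For this $\theta$ define
$$v(P)=\frac{|\mu(P)-\theta|^2}{dh^2},\qquad \tau(P)=1-\varphi\big(\|\Sigma(P)\|_{\rm op}-2\big)\,\varphi(v(P)),$$
where $\varphi(x)=\min\{1,(1-x)^+\}$. Then $\tau$ is continuous, $\tau(P_\theta)=0$ and $\tau\ge\min(1,v)$. So $\tau(\hat P_N)$ is at least the above proportion, and its risk at $P_\theta$ is at least $1/4$. This is (ii).

For (i), let $T$ be obtained from the formula for $\tau$ by replacing $\Sigma(P)$ by its sample version and $v(P)$ by the unbiased estimator
$$\hat v=\frac{8}{d(N-1)}\sum_{k\ne l}(g(X_k)-\theta)^{\mathsf T}(g(X_l)-\theta).$$
For fixed $g$, the first replacement contributes $O(N^{-1/2})$ to the risk, uniformly in $P$. The second matters only if $\|\Sigma(P)\|_{\rm op}\le3$. In that case, writing $u=\mu(P)-\theta$ and $\Gamma=\operatorname{Cov}_Pg$,
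$$\operatorname{Var}_P\hat v=\frac{64N^2}{d^2}\left\{\frac{4u^{\mathsf T}\Gamma u}{N}+\frac{2\operatorname{tr}\Gamma^2}{N(N-1)}\right\}\le\frac{C(1+v)}d$$
for an absolute constant $C$. Hence $E_P|\varphi(\hat v)-\varphi(v)|\le(3C/d)^{1/2}$, by the Lipschitz property if $v\le2$ and by Chebyshev's inequality if $v>2$. Taking first $d$ and then $N$ large gives (i).

For instance, the densities on $[0,1]$ with Lipschitz constant at most one form a compact convex model. There, each estimator chosen without regard to $\tau_N$ fails on a dense $G_\delta$ for some continuous estimable sequence. Yet Theorem 1.1 applies.

**Example 3.3 (Some rate is needed).** Let $\nu_0$ be the law of independent fair signs $Z_0,Z_1,\dots$. Put $s_0=0$, and let $s_1,s_2,\dots$ list the rationals in $(0,1)$, each infinitely often. For $j\ge1$ let $\nu_j$ have density $(1+s_jz_0)(1+z_j)$ with respect to $\nu_0$. Distinct $\nu_j$ are at Hellinger distance at least $1/2$.

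For a sequence $\omega=(\omega_1,\omega_2,\dots)$ of nonnegative integers, let $P_\omega$ be the law of $(I,Z)$, where $I=i$ with probability $2^{-i}$ and, given $I=i$, $Z$ has law $\nu_{\omega_i}$. Since
$$H^2(P_\omega,P_{\omega'})=\sum_i2^{-i}H^2(\nu_{\omega_i},\nu_{\omega'_i}),$$
the model $\{P_\omega\}$ is complete and separable, and $H$ induces the product topology. By Example 3.1, Theorem 1.3 applies. We claim that no rule has property (b), even for continuous functionals only.

Put $t=t_{i,N}=2^i/\lceil\sqrt N\rceil$ and consider the continuous functionals
$$\sigma_{i,N}(P_\omega)=\min(1,s_{\omega_i}/t).$$
The sample mean $\bar G$ of $2^i1\{I=i\}Z_0$ has expectation $s_{\omega_i}$ and variance at most $2^i/N$. Therefore $\bar G/t$, truncated to $[0,1]$, has risk at most $2^{1-i/2}$ everywhere. For fixed $i$, the sequence $\sigma_{i,N}$ is also estimable: it converges to $1\{\omega_i\ne0\}$, which is estimated consistently by $1\{\bar G>N^{-1/4}\}$.

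Suppose that $\Phi$ has property (b), and fix $W$ and $\eta$. Choose $i$ so large that $2^{1-i/2}\le\eta$ and that $W$ contains a cylinder which leaves $\omega_i$ free. Let
$$A_N=\{\sigma_{i,N}(\Phi_N[\sigma_{i,N}])>1/2\}.$$
By (b) and Baire's theorem, the cylinder contains an $\omega$ with $\omega_i=0$ and $P_\omega^N(A_N)\to0$. For $N$ so large that $t<1$, let $Q_N$ have density $1+t1\{I=i\}z_0$ with respect to $P_\omega$. By the Cauchy–Schwarz inequality,
$$Q_N^N(A_N)^2\le(1+2^{-i}t^2)^NP_\omega^N(A_N)\le e^{2^i}P_\omega^N(A_N)\to0.$$

Let $\omega(j)$ be $\omega$ with its $i$th entry changed to $j$. Fix $N$ and let $j\to\infty$ through indices with $s_j=t$. The measures $P_{\omega(j)}^N$ and $Q_N^N$ eventually agree on any event involving finitely many coordinates, and both have densities at most $4^N$ with respect to $P_\omega^N$. Approximating $A_N$ by such events gives $P_{\omega(j)}^N(A_N)\to Q_N^N(A_N)$.

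Hence for all large $N$ there is a point $P_{\omega(j)}\in W$ at which $\sigma_{i,N}=1$ and $A_N$ has probability less than $1/2$. The risk of the rule there exceeds $1/4$. Lemma 3.1 and Baire's theorem now contradict (b).

**Example 3.4 (The exceptional set and the factor two).** Let $P_\theta$ be normal with mean $\theta\in\mathbb R$ and variance one, and let $p=H$. Note that $\|P_\theta^N-P_{\theta'}^N\|\le N^{-1/2}$ if $|\theta-\theta'|\le1/N$.

Suppose that a rule satisfies (b) with $D=\emptyset$ for all continuous estimable sequences. For $\theta<\theta'\le\theta+1/N$, consider the ramp that equals $0$ up to $\theta$, equals $1$ from $\theta'$ on, and is linear in between. A sequence of such ramps with a fixed left endpoint converges to the indicator of a half-line, and is therefore estimable. The same holds for a fixed right endpoint. Thus the supremum $e_N(\theta)$ of the rule's risk at $P_\theta$, over the ramps with endpoint $\theta$, tends to zero for every $\theta$.

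It follows that for some $N>4$ the set $\{e_N\le1/4\}$ is uncountable. It contains two points within $1/N$ of each other. For the ramp joining them, the two risks add up to at least $1-N^{-1/2}>1/2$, a contradiction. So $D$ cannot be omitted.

Next let $\mathscr R=\mathbb Z\cup\{*\}$, with distinct integers at distance $1$ from each other and at distance $1/2$ from $*$. Put $\tau_N(P_\theta)=\lfloor N^2\theta\rfloor$. The estimator $T_N=*$ has risk $1/2$. Each interval $[l/N,(l+1)/N)$ consists of $N$ subintervals on which $\tau_N$ is constant. Any substitution estimator takes one of these $N$ values with $P_{l/N}$-probability at most $1/N$, so its risk is at least $1-2N^{-1/2}$ on the corresponding subinterval. Its risk therefore has upper limit $1$ on a dense $G_\delta$. Hence the constant in (1.3) cannot be lowered.

## 4. Proof of Theorems 1.1 and 1.2

Theorem 1.1 is the case of a single sequence with $\lambda_1=1$, so we prove Theorem 1.2.

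We first describe the selection of a cell. For a dense sequence $Q_i$ in $\mathscr P$ put
$$q(P,Q)=\sup_{i\ge1}2^{-i}\big|\min\{1,p(P,Q_i)\}-\min\{1,p(Q,Q_i)\}\big|.$$
This is the metric of the usual embedding in the Hilbert cube. It is totally bounded, induces the same topology as $p$, and satisfies $q\le p$.

Let $m=\lfloor N^{1/12}\rfloor$ and $L=\lfloor N/m\rfloor$. Let $\beta_m$ be the infimum of the radii for which $m$ open $q$-balls cover $\mathscr P$, and put $b=b_N=\beta_m+\sqrt{a_m}$. Then $b\to0$ and $a_m/b\to0$. Choose $C_1,\dots,C_m\in\mathscr P$ whose open $q$-balls of radius $b$ cover $\mathscr P$. The *cells* are
$$U_j=\{Q:q(Q,C_j)<6b\},\qquad j=1,\dots,m.$$

Divide the first $Lm$ observations into $L$ blocks of size $m$. Compute $\hat P_m$ from block $l$, and let $J_l$ be the first $j$ with $q(\hat P_m,C_j)<b$. Let $V_j$ be the proportion of blocks with $J_l=j$. Call $j$ *central* if
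$$\sum_{k:\,q(C_j,C_k)<4b}V_k>\tfrac12.$$
Let $J$ be the first central value in the list $J_1,\dots,J_L$, and put $J=1$ if there is none. The selected cell is $U_J$. It matters that "first" refers to the order of the blocks.

Discretizing a pilot is a device of Le Cam (1986), and majority votes among blocks go back to Nemirovsky and Yudin (1983). Blanc (2023) shows, in the setting of adaptive data analysis, that a subsample statistic with few values reveals little about the sample. The next lemma is a multiplicative form of that principle.

**Lemma 4.1.** *Fix $P\in\mathscr P$. There are numbers $\kappa_N\to1$ such that, for all large $N$ and all symmetric measurable $f_1,\dots,f_m:\mathscr X^N\to[0,1]$,*
$$E_Pf_J\le\kappa_N\max_{j:\,P\in U_j}E_Pf_j+\zeta_N,\qquad\zeta_N=2m\exp(-N^{7/12}).\tag{4.1}$$

**Proof.** Let $w_j=P^N(J_1=j)$ and $G=\{j:q(C_j,P)<2b\}$. By (R),
$$\gamma_N:=\sum_{j\notin G}w_j\le P^m\big(p(\hat P_m,P)\ge b\big)\to0.$$
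Let $B$ be the event that $|V_j-w_j|\le m^{-2}$ for all $j$. Since $2L/m^4\ge N/m^5\ge N^{7/12}$, Hoeffding's inequality gives $P^N(B^c)\le\zeta_N$.

Take $N$ so large that $c_N=1-\gamma_N-1/m>1/2$. On $B$ we have $\sum_{j\in G}V_j\ge c_N$, so every $j\in G$ is central. Moreover, if $j$ is central, then $q(C_j,C_k)<4b$ for some $k\in G$, because two sets of $V$-mass greater than $1/2$ intersect. Hence $P\in U_j$ for every central $j$.

A permutation of the blocks preserves $P^N$. It also leaves unchanged $B$, all $V_j$, all $f_j$ and the set of central indices. Under a uniform random permutation, the first block with a central label is uniformly distributed over all such blocks. Averaging over permutations therefore gives
$$E_P[1_Bf_J]=E_P\left[1_B\frac{\sum_{j\text{ central}}V_jf_j}{\sum_{j\text{ central}}V_j}\right]\le\frac1{c_N}\sum_{j:\,P\in U_j}(w_j+m^{-2})E_Pf_j.$$
This proves (4.1) with $\kappa_N=(1+1/m)/c_N$. $\square$

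We turn to estimation within a cell. For an open set $U$ and a function $g\ge0$ on $\mathscr P$, let $\sup^*_Ug$ be the infimum of all $c\ge0$ for which $\{P\in U:g(P)>c\}$ is of the first category. Then $g\le\sup_U^*g$ on $U$ outside a set of the first category. Define
$$M_N(U,\tau)=\inf_T\ {\sup_{P\in U}}^{\!*}\ E_P\rho(T,\tau(P)),$$
where $T$ ranges over the $\mathscr R$-valued estimators based on $N$ observations. This quantity is nondecreasing in $U$.

**Lemma 4.2.** *Let $U$ be nonempty and open, and let $\tau^{(k)}$ be functionals with weights $\lambda_k$ as in Theorem 1.2. For each $N$ there is a symmetric estimator $S$ with values in $U$ such that, for all $k$ and all $P\in U$ outside a set of the first category,*
$$E_P\rho(\tau^{(k)}(S),\tau^{(k)}(P))\le\frac{2+1/N}{\lambda_k}\big\{M_N(U,\tau^{(k)})+e^{-N}\big\}.\tag{4.2}$$

**Proof.** Write $M_k$ for the expression in braces. Choose estimators $t_k(X_1,\dots,X_N)$ of $\tau^{(k)}(P)$ whose risks are at most $M_k$ on $U$, outside a common set of the first category. For $x\in\mathscr X^N$ put
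$$d(P,Q)=\sum_k\frac{\lambda_k}{M_k}\rho(\tau^{(k)}(P),\tau^{(k)}(Q)),\qquad
h(Q,x)=\sum_k\frac{\lambda_k}{M_k}\,\frac1{N!}\sum_\sigma\rho(t_k(\sigma x),\tau^{(k)}(Q)),$$
where $\sigma$ runs through the permutations of the coordinates. Both series converge uniformly, since $M_k\ge e^{-N}$. The triangle inequality gives
$$|h(P,x)-h(Q,x)|\le d(P,Q)\le h(P,x)+h(Q,x).\tag{4.3}$$

The functionals have separable ranges, so $U$ contains a sequence $Q'_i$ that is dense for the pseudometric $d$. Let $S(x)$ be the first $Q'_i$ with $h(Q'_i,x)<\inf_lh(Q'_l,x)+1/N$. Then $S$ is measurable and symmetric. By (4.3), for every $P\in U$,
$$d(S(x),P)\le2h(P,x)+1/N.$$
Outside the exceptional set, $h(P,\cdot)$ has $P^N$-expectation at most $\sum_k\lambda_k=1$. Thus $E_Pd(S,P)\le2+1/N$, and keeping only the $k$th term of $d$ gives (4.2). $\square$

The next lemma replaces Lemma 5.2 of PZ. It needs no continuity, because it concerns $\sup^*$.

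**Lemma 4.3.** *Let $g_N\ge0$ be Borel functions on $\mathscr P$. There is a set $D_1$ of the first category with the following property. If $P\notin D_1$ and $c>\limsup_Ng_N(P)$ is rational, then $P$ has an open neighborhood $W$ such that $\sup_W^*g_N\le c$ for all large $N$.*

**Proof.** Every Borel set differs from an open set by a set of the first category [Kechris (1995), Section 8.F]. Let $W_{c,n}$ be such an open set for
$$B_{c,n}=\{P:g_N(P)\le c\text{ for all }N\ge n\}.$$
Let $D_1$ be the union of the symmetric differences $B_{c,n}\triangle W_{c,n}$ over rational $c$ and integers $n$. A point $P$ as in the statement lies in some $B_{c,n}$, hence in $W_{c,n}$. Take $W=W_{c,n}$. $\square$

The lemma applies to risks and to error probabilities. Indeed, a functional is a uniform limit of countably valued Borel maps, so $(x,P)\mapsto r(t(x),\tau(P))$ is jointly measurable for measurable $t$. By the monotone class theorem, $P\mapsto\int f(x,P)\,dP^N(x)$ is Borel for every bounded jointly measurable $f$.

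**Proof of Theorem 1.2.** Let $S_j$ be the estimator of Lemma 4.2 for the cell $U_j$ and the functionals $\tau_N^{(k)}$, and define
$$\tilde P_N=S_J.$$
This involves only the $N$th terms of the sequences. Lemma 4.1 with the constant functions $f_j=1\{P\notin U_j\}$ shows that $P^N(P\notin U_J)\to0$. Since $\tilde P_N\in U_J$ and the cells have $q$-diameter at most $12b_N$, (a) follows.

Let $D_0$ be the union, over all $N$ and $j$, of the exceptional sets in Lemma 4.2. Fix $k$, and write $\tau_N=\tau_N^{(k)}$. Let $P\notin D_0$ and let $W\ni P$ be open. For large $N$, every cell containing $P$ lies in $W$. Apply Lemma 4.1 to the symmetric functions $f_j=\rho(\tau_N(S_j),\tau_N(P))$ and use (4.2). For large $N$ this gives
$$E_P\rho(\tau_N(\tilde P_N),\tau_N(P))\le\kappa_N\frac{2+1/N}{\lambda_k}\big\{M_N(W,\tau_N)+e^{-N}\big\}+\zeta_N.\tag{4.4}$$

Given $T_N$ and $\varepsilon_N$, apply Lemma 4.3 to $g_N(P)=E_P\rho(T_N,\tau_N(P))/\varepsilon_N$, and put $D=D_0\cup D_1$. If $P\notin D$ and $c>\limsup_Ng_N(P)$ is rational, there is an open $W\ni P$ with $M_N(W,\tau_N)\le c\varepsilon_N$ for all large $N$. Both $e^{-N}$ and $\zeta_N$ are $o(\varepsilon_N)$. Hence (4.4) shows that the left side of (1.3) is at most $2c/\lambda_k$. Letting $c$ decrease proves (c).

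Part (b) is the case where $\varepsilon_N=1$ and $T_N$ is consistent. $\square$

## 5. Proof of Theorem 1.3

Without a rate we do not know how small a cell to use. We therefore select a neighborhood for each level of accuracy, and combine the levels by pairwise comparisons in the manner of Lepski (1990).

Let $W_1,W_2,\dots$ be a base of open sets. Given $N$ and $\tau$, call $k$ *$(N,i)$-good* if there is an estimator $S$ of $P$ with
$${\sup_{P\in W_k}}^{\!*}\ P^N\big(r(\tau(S),\tau(P))>2^{-i}\big)\le2^{-i}\alpha_N,\tag{5.1}$$
and fix one such estimator $S_{N,i,k}$. For $i\ge1$ let $S_i=S_{N,i,k}$, where $k$ is the least $(N,i)$-good index with $\hat P_N\in W_k$. If there is no such index, let $S_i=\hat P_N$. Let $I$ be the largest $n\le N$ such that
$$r(\tau(S_i),\tau(S_l))\le2^{-i}+2^{-l}\quad\text{for all }i,l\le n,$$
and define $\Phi_N[\tau]=S_I$.

Now suppose that (1.4) holds, and fix $i$. Projecting $T_N$ approximately on a countable dense subset of $\tau_N(\mathscr P)$ gives an estimator $S$ with
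$$r(\tau_N(S),\tau_N(P))\le2r(T_N,\tau_N(P))+2^{-i-1}\quad\text{for all }P.$$
Apply Lemma 4.3, with $c=2^{-i}$, to
$$g_N(P)=\alpha_N^{-1}P^N\big(r(T_N,\tau_N(P))>2^{-i-2}\big).$$
It follows that each $P$ outside a set of the first category lies in some fixed $W_k$ whose index is $(N,i)$-good for all large $N$.

Let $D$ be the union of these exceptional sets over $i$, of the boundaries of all $W_k$, and of the subsets of $W_k$ on which the estimators $S_{N,i,k}$ violate the bound in (5.1). Then $D$ is of the first category.

Fix $P\notin D$ and $i$. Let $k_N$ be the least $(N,i)$-good index with $P\in W_{k_N}$. For large $N$ this nonrandom index exists and is bounded by some $K$. Since $P$ is on none of the boundaries and the pilot is consistent, with probability tending to one $\hat P_N$ and $P$ belong to exactly the same sets among $W_1,\dots,W_K$. On that event $S_i=S_{N,i,k_N}$. Therefore
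$$P^N\big(r(\tau_N(S_i),\tau_N(P))>2^{-i}\big)\le2^{-i}\alpha_N+o(1).$$

Fix $n$. With probability at least $1-\alpha_N-o(1)$, we have $r(\tau_N(S_i),\tau_N(P))\le2^{-i}$ for all $i\le n$. If also $N\ge n$, then $I\ge n$ on this event, and
$$r(\tau_N(S_I),\tau_N(P))\le(2^{-I}+2^{-n})+2^{-n}\le3\cdot2^{-n}.$$
Choosing $n$ with $3\cdot2^{-n}\le\varepsilon$ proves (1.5). $\square$

## 6. Proof of Proposition 2.1

A separable locally compact metric space is $\sigma$-compact, so (R) holds by Example 3.1. No nonempty open subset of such a space is of the first category, and risks are continuous by (1.2). Hence $M_N(U,\tau)$ is the ordinary minimax risk on $U$.

Let $U$ be a cell with compact closure. If $Q$ is drawn from a prior $\pi$ on $F$ and the sample $X$ from $Q^N$, then $(S_\pi,X)$ has the same law as $(Q,X)$. For every estimator $T$, the triangle inequality therefore gives
$$\int R_\pi\,d\pi\le2\int E_Q\rho(T,\tau(Q))\,d\pi(Q).$$
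Thus $\int R_\pi\,d\pi\le2M_N(U,\tau)$.

The regret bound for exponential weights [Cesa-Bianchi and Lugosi (2006), Theorem 2.2] holds for arbitrary $[0,1]$-valued payoffs. For the payoffs $R_{\pi_t}$ and our choice of $\eta$, it reads
$$\max_{Q\in F}\frac1n\sum_{t=1}^nR_{\pi_t}(Q)\le\frac1n\sum_{t=1}^n\int R_{\pi_t}\,d\pi_t+\Big(\frac{\log|F|}{2n}\Big)^{1/2}.$$
So the randomized estimator for $U$ has risk at most $2M_N(U,\tau)+\delta$ on $F$. Inequality (1.2) also holds for randomized estimators, so the risk is at most $2M_N(U,\tau)+3\delta$ throughout $U$.

Fix $P$ and an open $W\ni P$. For large $N$, all cells containing $P$ lie in $W$ and have compact closure. Let $f_j$ be the conditional expected loss at $P$ of the estimator for $U_j$, given the sample. It is symmetric, because the likelihood is. Lemma 4.1 now yields (2.1). Properties (a)–(c) follow as in the proof of Theorem 1.2, with (2.1) in place of (4.4). $\square$
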